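# Transformer-based CoVaR in Polynomial Time: Nearly Sharp Rates for a One-Layer Model under Lattice Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Value-at-Risk (CoVaR) can be estimated from news with a Transformer, and existing error bounds grow only logarithmically with the number of articles. These bounds concern the global minimizer of a nonconvex loss. We determine what is achievable in polynomial time. Our model has $T$ independent days, $n$ articles per day, one norm-bounded attention layer with $s$ heads, and a multilinear read-out. The heads select articles by content and read their tones, which are independent random signs. Let $\eta$ measure how much the tones move the gap between the conditional mean and the conditional quantile. Assume density, moment and overlap conditions, subexponential hardness of Learning With Errors, and $T$ at most polynomial in $n$. For every $\delta>0$ and suitable polylogarithmic dimension and weight norm, the best worst-case error of a polynomial-time estimator is
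$$\min\{1,\;n^s(1/T+\eta^2)\}^{1/4}$$
up to a factor of order $n^{\delta}$. A convex procedure that uses sentiment indices as instruments attains this rate. The global minimizer, in contrast, has error at most $T^{-1/4}$ up to logarithms, for every $\eta$.

## 1 Introduction

On a turbulent trading day, a news agency may publish a hundred financial articles. Only a few bear on the losses of a given bank, and which few depends on what else is happening. A supervisor who wants to use them to measure systemic risk has at most a few thousand days from which to learn where to look.

Chen, Boot, Kong and Wang (2026), henceforth CBKW, let a Transformer do this selection. They estimate CoVaR by quantile regression on returns and article embeddings. With $T$ days, $n$ articles per day and embedding dimension $d$, the attention layer contributes $(\log(dn)/T)^{1/4}$ to their error bound. This suggests that small data sets suffice. However, the bound is for the global minimizer of a nonconvex loss, while the reported estimates come from stochastic gradient descent (SGD). How many days does an estimator need if it must actually be computed?

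We answer this question for one attention layer with $s$ heads and a multilinear read-out. Article content may have any bounded distribution, subject to an overlap condition. The values read by the heads, which we call tones, are independent signs. Our lower bounds assume subexponential hardness of Learning With Errors (LWE), which follows from the worst-case hardness of a lattice problem. They apply to every polynomial-time estimator, including larger networks trained by SGD.

Two costs appear that the statistical theory does not show. The first is a cost in sample size: the effective number of days is $T/n^s$. In the worst case, finding $s$ interacting articles takes about as many days as there are $s$-tuples of articles.

The second cost comes from estimating a quantile. Quantile regression allows news to change the shape of the error distribution, and the global minimizer is unaffected by such changes. For polynomial-time estimators, a change of size $\eta\le n^{-s/2}$ creates an error floor of about $(n^s\eta^2)^{1/4}$. No polynomial amount of data removes it.

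The paper thus makes three contributions within this model. First, we prove both lower bounds, by a reduction that draws a new random lattice for each day. Second, we give a convex procedure that matches them. The match is within a factor of order $n^\delta$, for any $\delta>0$, when $T$ is polynomial in $n$ and the dimension and weight norm are suitable powers of $\log n$. Third, we exhibit a one-head model with almost homoskedastic errors in which the global minimizer converges at a polynomial rate, while under LWE every polynomial-time estimator converges at best logarithmically.

**Outline.** Section 2 discusses earlier work. Section 3 defines the model and the estimators, Section 4 states the results, and Section 5 concludes. Appendices A and B prove the upper bounds, Appendices C and D the lower bounds, and Appendix E the corollaries.

## 2 Literature Review

CoVaR is due to Adrian and Brunnermeier (2016). Keilbar and Wang (2022) estimate it with neural networks, and CBKW add text. Chen, Wang, Wei and Wu (2026) study regularized SGD for quantile regression with a single attention mechanism. Our question concerns all polynomial-time methods at once.

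Generalization bounds with little or no dependence on sequence length are given by Edelman et al. (2022), Trauger and Tewari (2024) and Mousavi-Hosseini et al. (2025). The last paper leaves the sample complexity of actual training open. Yang et al. (2026) and Zucker et al. (2026) give further statistical bounds. Our Theorem 1 belongs to this literature and serves only as a benchmark.

On the computational side, Chen and Li (2024) learn non-degenerate attention layers from uniform Boolean inputs. Their superpolynomial lower bounds require a growing number of heads. Bhattamishra et al. (2026) learn attention from queries. A contrast between logarithmic statistical bounds and polynomial algorithmic bounds is familiar from multiple-instance learning (Blum and Kalai, 1998; Sabato and Tishby, 2012). For other problems, polynomial gaps in sample size have been derived from average-case conjectures (Berthet and Rigollet, 2013; Daniely et al., 2013; Brennan and Bresler, 2020). Related lower bounds for statistical query algorithms appear in Diakonikolas, Gao et al. (2025) and Diakonikolas, Ma et al. (2025).

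We borrow several tools. Lifting LWE samples to real covariates with a known residue comes from work on continuous LWE (Bruna et al., 2021; Gupte et al., 2022). Song et al. (2021) use that problem to prove hardness for periodic neurons. The closest reduction to ours is that of Diakonikolas et al. (2022) for halfspaces with Massart noise, which uses rejection sampling and mixes over one-dimensional spacings. We add random multidimensional lattices, which produce the factor $n^s$, and an exact correction of the conditional quantile.

Our estimator applies the method of unbiased losses of Natarajan et al. (2013). Correlating the response with a sum over all tokens also appears in Chen and Li (2024).

## 3 Methodology

### 3.1 Systemic Risk Modeling

There are $J\ge2$ banks. On a given day, $Y$ is the return of the target bank and $r\in[-1,1]^{J-1}$ collects the other returns. There are $n$ articles, with content embeddings in the columns of a matrix $E$. As in CBKW, we stack $r$ on top of every column and obtain
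$$Z=\Pi(r,E)=(z_1,\dots,z_n)\in[-1,1]^{d\times n}.$$
Each article $i$ also has $s$ observed tones $\sigma_{h,i}\in\{-1,1\}$, for example good or bad surprises about funding and about earnings. We write $\sigma_h=(\sigma_{h,i})_{i\le n}$.

**Step 1: VaR.** Let $V$ be the vector of $\tau$-quantiles of the coordinates of $r$, given the lagged state of the economy. We treat $V$ as known, in order to isolate the cost of learning from text.

**Step 2: CoVaR.** The return satisfies
$$Y=f^*(Z,\sigma)+\nu,\qquad \Pr(\nu\le0\mid Z,\sigma)=\tau .$$
With $Z^\circ=\Pi(V,E)$, CoVaR is $f^*(Z^\circ,\sigma)$. The error of a fitted function $f$ on a new day is
$$\operatorname{Err}(f)=\Big(\mathbb E\big[f(Z^\circ,\sigma)-f^*(Z^\circ,\sigma)\big]^2\Big)^{1/2}.$$

### 3.2 Transformer Architecture

The first column, which we call the lead article, supplies the query. For $W\in\mathbb R^{d\times d}$, define the scores and attention weights
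$$\lambda_i(W)=z_i^\top Wz_1,\qquad \alpha_i(W)=\frac{e^{\lambda_i(W)}}{\sum_{i'}e^{\lambda_{i'}(W)}} .$$
Head $h$ returns $o_h=\langle\alpha(W_h),\sigma_h\rangle$. This is a head of CBKW, read at the first position. The matrix $W_h$ is the scaled product of its key and query matrices, and its value matrix picks out the $h$-th tone.

In place of their multilayer perceptron we use the multilinear read-out
$$f_{c,W}(Z,\sigma)=\sum_{A\subseteq[s]}c_A(r)\prod_{h\in A}o_h,\qquad c_A(r)=c_{A,0}+\sum_{j<J}c_{A,j}r_j .$$
The class $\mathcal F$ consists of these functions with $\|c\|_1\le1$ and $\|W_h\|_1\le B$ for all $h$. Here $\|\cdot\|_1$ sums the absolute values of all entries. Every $f\in\mathcal F$ satisfies $|f|\le1$.

The relevant articles may change from day to day with their content and with $r$. This differs from the explicit rate in CBKW, which assumes fixed relevant positions.

### 3.3 Estimators

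Let $\rho_\tau(x)=x(\tau-1\{x<0\})$. The *global minimizer* $\widehat f$ minimizes $\sum_t\rho_\tau(Y_t-f(Z_t,\sigma_t))$ over $\mathcal F$.

The *convex estimator* $\widetilde f$ uses the sentiment indices $S_h=\sum_i\sigma_{h,i}$, which count positive minus negative articles. For a candidate coefficient vector $c$ and a head $h$, put
$$\pi_h=\sum_{A\ni h}c_A(r)^2,\qquad I_h=\sum_{A\ni h}c_A(r)\prod_{h'\in A\setminus\{h\}}S_{h'},$$
$$\mathcal L_h(W)=\pi_h\log\sum_ie^{\lambda_i(W)}-Y\,I_h\,\langle\sigma_h,\lambda(W)\rangle. \tag{1}$$
This loss is convex in $W$. The instrument $I_h$ removes the other heads in expectation, because their attention weights sum to one.

Fix a $1/T$-net of the unit $\ell_1$ ball of coefficient vectors, of size $O(T^{2^sJ})$. For each $c$ in the net and each $h$, minimize the average of (1) on the first half of the sample over $\|W\|_1\le B$, to accuracy $1/T$. This gives one candidate function for each $c$. Let $\widetilde f$ be the candidate with the smallest quantile loss on the second half.

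## 4 Theoretical Results

**Notation.** The quantities $\tau,J,s$ and the constant $C_0$ below are fixed. We take $C_0$ sufficiently large in terms of $\tau$ and $J$. The symbol $\lesssim$ hides constants that depend only on these quantities. We assume $n,d,T\ge2$ and $B\ge1$, and put
$$N=\max\{n,T\},\qquad \ell=\lceil(\log N)^4\rceil .$$

An estimator is *efficient* if it is computed by randomized circuits of size polynomial in $N$. Its output is a circuit for a forecast function, which need not lie in $\mathcal F$. Real numbers are read to polynomially many bits.

**Assumption 1 (Quantile Model).** *Days are i.i.d. and $f^*\in\mathcal F$. Given $(Z,\sigma)$, the error $\nu$ has second moment at most $C_0$. It has a density that is at most $C_0$ everywhere and at least $1/C_0$ on $[-1/C_0,1/C_0]$.*

**Assumption 2 (Unpredictable Tones).** *The tones are independent uniform signs, independent of $(Z,V)$.*

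**Assumption 3 (Overlap).** *The law of $Z^\circ$ has density at most $C_0$ with respect to the law of $Z$.*

The density and overlap conditions parallel those of CBKW. Assumption 2 treats tones as surprises. It restricts the scope of the convex estimator, but it makes the lower bounds stronger.

Let $\mu=\mathbb E[\nu\mid Z,\sigma]$ be the gap between the conditional mean and the conditional quantile. For $\eta\ge0$, let $\mathcal P(\eta)$ be the set of laws that satisfy Assumptions 1–3 and
$$\mathbb E\big[\operatorname{Var}(\mu\mid Z)^{1/2}\big]\le\eta .$$
If tones only shift the return distribution, we may take $\eta=0$, even when volatility depends on $Z$. Define
$$R(n,T,\eta)=\min\{1,\;n^s(1/T+\eta^2)\}^{1/4}.$$

**Theorem 1 (Global Minimizer).** *Under Assumptions 1–3,*
$$\mathbb E\operatorname{Err}(\widehat f)\lesssim\big(B^2\log^4(ndT)/T\big)^{1/4}.$$

*Proof.* See Appendix A.

**Theorem 2 (Convex Estimator).** *The estimator $\widetilde f$ is computable in time polynomial in $n,d,B,T$. Uniformly over $\mathcal P(\eta)$,*
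$$\mathbb E\operatorname{Err}(\widetilde f)\lesssim\big(B\log(dT)\big)^{1/2}R(n,T,\eta).$$

*Proof.* See Appendix B.

The estimator does not need to know $\eta$. To show that its dependence on $n$ and $\eta$ is unavoidable, we need a computational assumption.

**Assumption 4 (Subexponential LWE).** *Let $Q$ be the least prime above $\exp(\ell^{1/3})$. Let $\mathbf A$ be a uniform matrix over $\mathbb Z_Q$ with $\ell$ columns and a number of rows polynomial in $N$. Let the vectors $w$ and $e$ have independent $\mathcal N(0,\ell)$ entries rounded to the nearest integer. Circuits of size polynomial in $N$ distinguish $(\mathbf A,\mathbf Aw+e \bmod Q)$ from $(\mathbf A,b)$, with $b$ independent and uniform, with advantage $o(1)$.*

This is a standard cryptographic assumption. By Regev (2009) and Applebaum et al. (2009), its failure would give, for infinitely many $\ell$, quantum circuits of size $\exp(O(\ell^{1/3}))$ that approximate the shortest-vector length of every $\ell$-dimensional lattice within a factor $\exp(O(\ell^{1/3}))$. Our proofs use only the assumption as stated.

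**Theorem 3 (Limits of Efficient Estimation).** *Suppose Assumption 4 holds. Let $N\to\infty$, with $d$ and $B$ at most polynomial in $N$. Let the integer $p\ge1$, which may vary with $N$, satisfy*
$$n\ge\ell^{70p},\qquad d\ge\ell^2,\qquad B\ge\ell^2(n^2T)^{1/p}.$$
*Then every efficient estimator $f$ satisfies:*

*(i)* $\displaystyle\inf_{P\in\mathcal P(0)}\Pr\nolimits_P\Big(\operatorname{Err}(f)<\ell^{-28sp}\min\{1,n^s/T\}^{1/4}\Big)\to0$. *This holds even if $\nu$ is known to be logistic and independent of all covariates.*

*(ii)* $\displaystyle\inf_{P\in\mathcal P(\eta)}\Pr\nolimits_P\Big(\operatorname{Err}(f)<\ell^{-28sp}\min\{1,n^s\eta^2\}^{1/4}\Big)\to0$ *for every sequence $\eta\ge0$. Here $B\ge\ell^2n^{2/p}$ suffices, and the conditional density of $\nu$ can be kept within a factor $1+o(1)$ of a fixed logistic density.*

*Proof.* See Appendices C and D.

We sketch the mechanism. Each article carries an address on a grid. Through a secret linear map, the lead article determines the $s$ addresses that the heads read. From LWE samples we can generate a lead article together with these addresses, but only modulo a lattice of our choice. This narrows the possible tuples of articles to a short list that contains the true tuple.

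We draw a new lattice every day and let the return respond to all tuples on the list. The false tuples are scattered. Averaged over the lattice, they leave a remainder of relative size about $n^{-s/2}$. In part (i), this remainder is too small to detect in $T$ days. In part (ii), we absorb it into the shape of the error distribution while keeping the $\tau$-quantile exact. The exponent $1/4$ arises when the addressed articles matter on only a fraction of days.

**Corollary 1 (Optimal Polynomial-Time Rate).** *Suppose Assumption 4 holds, and fix $\delta\in(0,1/3)$ and $C\ge1$. There is a constant $c_1$ such that the following holds as $n\to\infty$ with $d=B=\lceil(\log n)^{c_1}\rceil$, $T\le n^C$ and any $\eta\ge0$. Every efficient estimator $f$ eventually satisfies*
$$\sup_{\mathcal P(\eta)}\mathbb E\operatorname{Err}(f)\ge\tfrac12\,n^{-\delta}R(n,T,\eta).$$
*The worst-case expected errors of $\widetilde f$ and $\widehat f$ are at most $R(n,T,\eta)$ and $T^{-1/4}$, respectively, times powers of $\log n$.*

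In particular, the global minimizer reaches accuracy $n^{-\delta}/4$ with about $n^{4\delta}$ days, whereas every efficient estimator needs more than $n^s$. If $\eta\ge n^{-s/2}$, no polynomial number of days is enough. The next corollary shows how large this last gap can be.

**Corollary 2 (Logarithmic Rate with One Head).** *Suppose Assumption 4 holds. Let $s=1$, $T\to\infty$, $\ell=\lceil(\log T)^4\rceil$, $n=\ell^{70}$, $d=\ell^2$ and $B=\ell^{142}$. On $\mathcal P(n^{-1/2})$, every efficient estimator eventually has worst-case expected error at least $\ell^{-28}/2$. The global minimizer on this class, and the convex estimator on $\mathcal P(0)$, have expected error at most $T^{-1/4}(\log T)^{O(1)}$.*

*Proof.* See Appendix E for both corollaries.

## 5 Conclusion

In our one-layer model, and assuming LWE, the logarithmic dependence on the number of articles does not survive the requirement of polynomial running time. The effective sample size falls to $T/n^s$, and tone-driven changes in the error distribution create an error floor. Sentiment indices discard all information about which article matters. Used as instruments, they nevertheless give a nearly optimal efficient estimator.

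The lower bounds are asymptotic, concern the worst case, and involve large powers of logarithms. They do not contradict bounds for the global minimizer, and they do not show that a particular empirical estimate is wrong. They do show that a small-sample guarantee for SGD in this model needs assumptions beyond ours.

Two questions remain. Our hard instances have a slowly vanishing signal, and we do not know whether the factor $n^{-\delta}$ can be removed. We also have no matching algorithm for predictable tones or general read-outs, although the lower bounds apply to any model that contains ours.

## Appendix A: Proof of Theorem 1

Write $\|\cdot\|$ for the $L^2$ norm of a random variable. Let $\mathcal E(f)=\mathbb E[\rho_\tau(Y-f)-\rho_\tau(Y-f^*)]$, with functions evaluated at $(Z,\sigma)$.

**Lemma A.1.** *For $f\in\mathcal F$,*
$$\operatorname{Err}(f)^2\lesssim\|f-f^*\|^2\lesssim\mathcal E(f)\lesssim\|f-f^*\|^2 .$$
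*Moreover, for two members of $\mathcal F$,*
$$|f_{c,W}-f_{c',W'}|\le\|c-c'\|_1+\sum_A|c_A(r)|\sum_{h\in A}\|\alpha(W_h)-\alpha(W_h')\|_1. \tag{2}$$

*Proof.* The first inequality follows from Assumptions 2 and 3. By the identity of Knight (1998), the conditional excess loss at $x=f-f^*$ is $\int_0^x(F(y)-\tau)\,dy$, where $F$ is the conditional distribution function of $\nu$. For $|x|\le2$, Assumption 1 places this between $x^2/(4C_0^2)$ and $C_0x^2/2$. For (2), replace one factor at a time and use $|o_h|\le1$. ∎

*Proof of Theorem 1.* We use Maurey's sampling argument, as in Edelman et al. (2022). A matrix with $\|W\|_1\le B$ is the mean of a random matrix that is either zero or has a single nonzero entry $\pm B$. All scores of this random matrix lie in $[-B,B]$. By Hoeffding's inequality, some average of $O(B^2\varepsilon^{-2}\log(nT))$ copies reproduces all $nT$ sample scores within $\varepsilon$. Each copy takes one of $2d^2+1$ values.

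Changing all scores by at most $\varepsilon$ changes $\alpha$ by at most $2\varepsilon$ in $\ell_1$. By (2), for $\varepsilon\le1$ the logarithm of the $\varepsilon$-covering number of $\mathcal F$ on the sample is therefore $O(B^2\varepsilon^{-2}\log(nT)\log d)$.

Symmetrization, contraction for the 1-Lipschitz loss, and Dudley's integral truncated at $T^{-1/2}$ give
$$\mathbb E\,\mathcal E(\widehat f)\lesssim B\log^2(ndT)/\sqrt T .$$
Lemma A.1 and Jensen's inequality finish the proof. ∎

## Appendix B: Proof of Theorem 2

Along any segment in the constraint set, parametrized by $[0,1]$, the second derivative of (1) is at most $4B^2$. The Frank–Wolfe method therefore reaches accuracy $1/T$ in $O(B^2T)$ steps (Jaggi, 2013). The net has polynomial size, which proves the claim on running time.

Write $f^*=f_{c^*,W^*}$ and $\alpha_h^*=\alpha(W_h^*)$. Fix a net point $c$ with $\|c-c^*\|_1\le1/T$, and let $\widetilde W_h$ be the corresponding solutions.

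**Step 1: The population loss.** Given $Z$, the tones of different heads are independent, and
$$\mathbb E[o_hS_h\mid Z]=1,\qquad \mathbb E[o_h\sigma_h\mid Z]=\alpha_h^*$$
for the true heads. The variables $o_h$, $S_h$ and $\sigma_h$ have conditional mean zero. Hence, for $A\ni h$,
$$\mathbb E\Big[f^*\prod_{h'\in A\setminus\{h\}}S_{h'}\;\sigma_h\;\Big|\;Z\Big]=c_A^*(r)\,\alpha_h^* .$$
It follows that $\mathbb E[f^*I_h\langle\sigma_h,\lambda(W)\rangle\mid Z]$ is within $B/T$ of $\pi_h\langle\alpha_h^*,\lambda(W)\rangle$.

Next,
$$\mathbb E[I_h^2\mid Z]=\sum_{A\ni h}c_A(r)^2n^{|A|-1}\le n^{s-1}.$$
So $I_h\langle\sigma_h,\lambda(W)\rangle$ has conditional mean zero and conditional variance at most $B^2n^s$. The conditional Cauchy–Schwarz inequality gives
$$\big|\mathbb E[\nu I_h\langle\sigma_h,\lambda(W)\rangle]\big|\le Bn^{s/2}\,\mathbb E[\operatorname{Var}(\mu\mid Z)^{1/2}]\le Bn^{s/2}\eta .$$
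The function $\log\sum_ie^{\lambda_i(W)}-\langle\alpha_h^*,\lambda(W)\rangle$ exceeds its value at $W_h^*$ by exactly $\mathrm{KL}(\alpha_h^*\|\alpha(W))$. Thus, for every feasible $W$,
$$\mathbb E\big[\pi_h\mathrm{KL}(\alpha_h^*\|\alpha(W))\big]\le\mathbb E\mathcal L_h(W)-\mathbb E\mathcal L_h(W_h^*)+2B(1/T+n^{s/2}\eta). \tag{3}$$

**Step 2: Uniform deviation.** The linear part of (1) is the inner product of $W$ with $-YI_h(Z\sigma_h)z_1^\top$. We have $\mathbb E[Y^2\mid Z,\sigma]\lesssim1$ and $\mathbb E[\|Z\sigma_h\|_\infty^2\mid Z]\lesssim n\log d$. Also, $I_h$ and $\sigma_h$ are independent given $Z$. The largest entry of this matrix therefore has second moment $O(n^s\log d)$.

Symmetrization and the maximal inequality for $d^2$ Rademacher sums now bound the expected uniform deviation of the linear part by $O(B\log d\sqrt{n^s/T})$.

The other part of (1) is a 1-Lipschitz function of $\lambda(W)$ in Euclidean norm. Maurer (2016) shows that, for such functions $F_t$ and independent signs $\epsilon$,
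$$\mathbb E\sup_W\sum_t\epsilon_tF_t(\lambda_t(W))\le\sqrt2\,\mathbb E\sup_W\sum_{t,i}\epsilon_{t,i}\lambda_{t,i}(W).$$
The right side is $O(B\sqrt{nT\log d})$. Combining both parts with (3) and the approximate optimality of $\widetilde W_h$ gives
$$\mathbb E\big[\pi_h\mathrm{KL}(\alpha_h^*\|\alpha(\widetilde W_h))\big]\lesssim B\,n^{s/2}(T^{-1/2}+\eta)\log d. \tag{4}$$

**Step 3: Selection.** By (2), the Cauchy–Schwarz inequality and Pinsker's inequality,
$$(f_{c,\widetilde W}-f^*)^2\lesssim T^{-2}+\sum_h\pi_h\mathrm{KL}(\alpha_h^*\|\alpha(\widetilde W_h)).$$
There are polynomially many candidates, and their losses differ from that of $f^*$ by at most 2. Hoeffding's inequality on the second half of the sample yields
$$\mathbb E\,\mathcal E(\widetilde f)\le\mathbb E\,\mathcal E(f_{c,\widetilde W})+O\big(\sqrt{\log T/T}\big).$$
Lemma A.1 and (4) give $\mathbb E\operatorname{Err}(\widetilde f)^2\lesssim B\log(dT)\,n^{s/2}(T^{-1/2}+\eta)$. Since also $\operatorname{Err}(\widetilde f)\le2$, the theorem follows. ∎

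## Appendix C: Constructing the Hard Instances

**General Setup.** Throughout, $N$ is large. A quantity is *negligible* if it is $N^{-\omega(1)}$. Examples are $1/Q$ and $e^{-\ell/4}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Distances between vectors are in the sup-norm unless stated otherwise.

We describe simulations in exact arithmetic. They use only uniform draws, elementary functions and comparisons. Polynomially many bits therefore reproduce their rounded output with negligible error.

Call a secret $w\in\mathbb Z^\ell$ *good* if $1\le\|w\|_1\le\ell^2$. The LWE secret is good with probability $1-o(1)$. All LWE errors are at most $\ell$ in absolute value, except with negligible probability.

Let $H$ be the largest integer with $(2\ell^6H+1)^p\le n-1$, so that $H\ge1$. Put
$$k=sp,\qquad L=\ell^{7k},\qquad\theta=L^{-3},\qquad m=\ell^6H,\qquad\beta=\ell^4HM .$$
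For part (i) of Theorem 3, $M$ is the least integer $M\ge2$ with $n^sM^{2p}\ge T$. For part (ii), $M=1$. We view $\mathbb Z^k$ as $s$ blocks of length $p$, and define
$$\Gamma=\{\gamma\in\mathbb Z^k:\gamma_1\equiv\dots\equiv\gamma_s\bmod M\},\qquad\mathcal U=M\{-m,\dots,m\}^k .$$
The lattice $\Gamma$ contains $M\mathbb Z^k$ with index $M^p$. The hypotheses and the maximality of $H$ give
$$k\le s\ell^{1/4},\quad n^s\ge L^{10},\quad H^k\ge n^s/L,\quad|\mathcal U|\le LH^k,\quad M^p\le2^p\max\{1,T/n^s\}^{1/2}. \tag{5}$$

**Returns.** Let $r$ be the average of the lagged state and an independent shock, both uniform on $[-1,1]^{J-1}$ and independent of the news. Then $V$ is uniform on $[\tau-1,\tau]^{J-1}$. On this set, $r$ has density at least $\min\{\tau,1-\tau\}^{J-1}$. So Assumption 3 holds. Tones follow Assumption 2.

**The lead article.** Its content is a constant 1 and a matrix $X\in[-1,1]^{k\times\ell}$. For a good $w$, put $q=\beta Xw$, so that $\|q\|_\infty\le mM$.

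Let $\mathcal D_w$ be the uniform law of $X$, conditioned on $q$ being within $1/(4p)$ of $\Gamma$. Let $\gamma$ denote the nearest point of $\Gamma$. Then $\|\gamma\|_\infty\le mM$.

Under the unconditioned law, $q$ is exactly uniform modulo $M\mathbb Z^k$, because $w\ne0$ and $M$ divides $\beta$. The conditioning event therefore has probability $(2p)^{-k}M^{p-k}$, which is at least $N^{-O(1)}$ by (5). It also follows that
$$\Pr\nolimits_{\mathcal D_w}(\gamma\in\mathcal U)=M^{-p}. \tag{6}$$

**The other articles.** Article $i\ge2$ has a fixed address $a_i\in\mathbb Z^p$. Each point of $M\{-m,\dots,m\}^p$ is used once. Any remaining articles have all address coordinates equal to $\beta_0=(m+1)M$. The content of article $i$ is
$$\big(a_i/\beta_0,\;\|a_i\|_2^2/(p\beta_0^2)\big).$$
The lead article and the other articles occupy disjoint coordinates, and all other content entries are zero. This fits in dimension $d\ge\ell^2$.

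For $u\in\mathcal U$, let $\sigma(u)$ be the product over $h$ of the $h$-th tone of the article with address $u_h$. Let $\sigma_{\rm lead}=\prod_h\sigma_{h,1}$. These random signs are orthonormal. Define
$$\xi=\begin{cases}\sigma(\gamma),&\gamma\in\mathcal U,\\ \sigma_{\rm lead},&\gamma\notin\mathcal U.\end{cases}$$

**Lemma C.1 (Target Function).** *For each good $w$ there is $f_w^*\in\mathcal F$ such that $|f_w^*-\theta\xi|$ is uniformly negligible on the support of $\mathcal D_w$. The function $f_w^*$ does not depend on $r$, and at $X=0$ it does not depend on $w$. Moreover,*
$$v^2:=\mathbb E\operatorname{Var}(\xi\mid\sigma)\ge M^{-p}/2 .$$

*Proof.* Let $f_w^*=\theta\prod_ho_h$, where head $h$ has scores
$$\lambda_1=\ell\big(\|q_h\|_2^2-\tfrac5{16}\big),\qquad\lambda_i=\ell\big(2\langle a_i,q_h\rangle-\|a_i\|_2^2\big)\quad(i\ge2).$$
Since $q_h$ is linear in $z_1$, and $z_1$ contains a constant, these scores have the form $z_i^\top W_hz_1$. Using $\beta\|w\|_1\le\beta_0$, we get $\|W_h\|_1\le5\ell p\beta_0^2$. This is at most $B$, because $m+1\le n^{1/p}$, with $M\le2T^{1/(2p)}$ in part (i) and $M=1$ in part (ii).

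Subtract $\ell\|q_h\|_2^2$ from all scores. They become $-5\ell/16$ for the lead article and $-\ell\|q_h-a_i\|_2^2$ for the others. The squared distance is at most $1/16$ if $a_i=\gamma_h$, and at least $9/16$ otherwise.

So head $h$ puts weight at least $1-ne^{-\ell/4}$ on the article with address $\gamma_h$ if there is one, and on the lead article otherwise. By the definition of $\Gamma$, either all heads find an article or none does. This proves the approximation.

By orthonormality, $v^2$ is the probability that two independent draws of $X$ select different tuples of articles. If $M\ge2$, then (6) gives $v^2\ge2M^{-p}(1-M^{-p})\ge M^{-p}$. If $M=1$, note that $q$ has density at most $(2\beta)^{-k}$ before conditioning. Each value of $\gamma$ then has probability at most $(2\beta)^{-k}\le1/2$, so $v^2\ge1/2$. ∎

The next lemma generates $X$ together with $\gamma$ modulo a chosen lattice, without knowledge of $w$.

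**Lemma C.2 (Sampling Cosets).** *Let $G$ be an invertible $k\times k$ matrix with columns in $\Gamma$ and $\|G\|_\infty\le3kHM$. Let $\Lambda=G\mathbb Z^k$. A polynomial-time procedure turns the input of Assumption 4 into a matrix $X$ and a coset $\mathcal C$ of $\Lambda$. Up to negligible total variation error:*

*(a) on uniform input, $X$ is uniform on the cube and independent of $\mathcal C$;*

*(b) on LWE input with good secret $w$, we have $X\sim\mathcal D_w$ and $\mathcal C=\gamma+\Lambda$.*

*Proof.* A trial uses $k$ fresh rows $(\mathbf A,b)$, with entries in $\{0,\dots,Q-1\}$. Let $\beta'=\beta(1+1/(k\ell))$. Draw $U$ uniformly from $[0,1)^{k\times\ell}$ and $\Xi$ uniformly from $[-\beta',\beta']^{k\times\ell}$. Set
$$\beta X=G\big(\lfloor G^{-1}\Xi\rfloor+(\mathbf A+U)/Q\big).$$
Accept if $X\in[-1,1]^{k\times\ell}$ and $Gb/Q$ is within $1/(4p)$ of some $\tilde\gamma\in\Gamma$. In that case output $X$ and $\tilde\gamma+\Lambda$. Otherwise repeat with the same $G$.

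The matrix $(\mathbf A+U)/Q$ is uniform on $[0,1)^{k\times\ell}$. So each column of $\beta X$ is uniform in the cell of $\Lambda$ that contains the corresponding column of $\Xi$. Cells have diameter at most $3kHM\le\beta'-\beta$. Hence every cell that meets $[-\beta,\beta]^k$ lies in $[-\beta',\beta']^k$.

The density of $X$ is therefore constant on the cube. The first acceptance condition has probability $(\beta/\beta')^{k\ell}\ge e^{-1}$, and given it, $X$ is uniform.

On uniform input, $b$ is independent of $X$, which gives (a). Also, $Gb/Q$ is negligibly far from a point that is uniform modulo $\Lambda$, and hence modulo $\Gamma$. So the second condition has probability at least $N^{-O(1)}$.

On LWE input, the integrality of $w$ gives
$$q-Gb/Q\in\Lambda+G(Uw-e)/Q,$$
and the last term is negligible. Consider the trial that uses $q$ in place of $Gb/Q$. Since $\Lambda\subseteq\Gamma$, it makes the same decision and returns the same coset, unless the distance from $q$ to $\Gamma$ is negligibly close to $1/(4p)$. That event has negligible probability, because $q$ is uniform modulo $\mathbb Z^k$ when $X$ is uniform on the cube. The modified trial has exactly the output law in (b) and accepts with probability at least $N^{-O(1)}$.

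In both cases, polynomially many trials fail with negligible probability. ∎

Now define the *random basis*
$$G=2kHM\cdot I+\Delta, \tag{7}$$
where the columns of $\Delta$ are independent and uniform on $\Gamma\cap[0,HM)^k$. For $\gamma\in\Gamma$ with $\|\gamma\|_\infty\le mM$ and $u\in\mathcal U$, put
$$K(\gamma,u)=1\{u\ne\gamma\}\Pr(u-\gamma\in\Lambda).$$

**Lemma C.3 (Short, Scattered Lists).** *The basis (7) satisfies the conditions of Lemma C.2. Every coset of $\Lambda$ has at most $L$ points in $\mathcal U$, and*
$$\sum_{u\in\mathcal U}K(\gamma,u)\le L,\qquad K(\gamma,u)\le\frac{L}{H^kM^p}.$$

*Proof.* We have $\|\Delta\|_\infty\le kHM$. So $\|G\|_\infty\le3kHM$ and $\|Gx\|_\infty\ge kHM\|x\|_\infty$ for all $x$. A lattice vector $Gx$ of norm at most $2mM$ therefore has $\|x\|_\infty\le2\ell^6$. There are at most $(4\ell^6+1)^k\le L$ such integer vectors $x$. This bounds both the size of a list and the sum.

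Fix such an $x\ne0$ and an index $j$ with $x_j\ne0$. Given the other columns of $\Delta$, at most one of the $H^kM^p$ values of column $j$ gives $Gx=u-\gamma$. A union bound over $x$ finishes the proof. ∎

**Return densities.** Let $\varphi$ be the standard logistic density, shifted to have $\tau$-quantile zero, and let $\Phi$ be its distribution function. Let $\kappa(y)$ be $y/\theta$ clipped to $[-1,1]$. Define
$$\bar\varphi(y)=\frac{\varphi(y-\theta)+\varphi(y+\theta)}2,\qquad\Psi(y)=\frac{\Phi(y-\theta)-\Phi(y+\theta)}2,$$
and put $\psi=\Psi'$ and $\chi=(\Psi\kappa)'$. Since $\log\varphi$ is 1-Lipschitz,
$$|\psi|\le\theta\bar\varphi,\qquad|\Psi|\le2\theta\bar\varphi,\qquad|\chi|\le3\bar\varphi,\qquad\int|\Psi|=\theta. \tag{8}$$
Both $\psi$ and $\chi$ integrate to zero. Hence
$$\varphi_{\zeta,\omega}=\bar\varphi+\zeta\psi+\omega\chi$$
is a density whenever $|\zeta|\le2L$ and $|\omega|\le1/6$. It is at most $2\bar\varphi$, so it can be sampled by rejection. Note that $\varphi_{\xi,0}(y)=\varphi(y-\theta\xi)$.

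These densities have uniformly bounded variation. Shifting one by the negligible amount $f_w^*-\theta\xi$ therefore changes it negligibly in total variation.

**Simulators.** A simulator generates a day as follows.

1. Draw the state, the returns $r$, the tones and a basis $G$.
2. Obtain $(X,\mathcal C)$ from Lemma C.2.
3. From $(\sigma,G,\mathcal C)$, compute in polynomial time numbers $|\hat\zeta|\le2L$ and $|\hat\omega|\le1/6$.
4. Draw $Y$ from $\varphi_{\hat\zeta,\hat\omega}$.

We use only polynomially many days, so we treat (a) and (b) of Lemma C.2 as exact. In particular, $X$ is independent of $G$. By linearity, on LWE input the density of $Y$ given the covariates is $\varphi_{\zeta,\omega}$, where
$$\zeta=\mathbb E[\hat\zeta\mid X,\sigma],\qquad\omega=\mathbb E[\hat\omega\mid X,\sigma].$$

**Lemma C.4 (From Estimation to Testing).** *For each good $w$, let $P_w$ be a law with the covariates above and quantile function $f_w^*$. Suppose a simulator satisfies, uniformly over good $w$:*

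*(a) $T$ simulated days are within $o(1)$ of $P_w^{\otimes T}$ in total variation;*

*(b) $\|\zeta-\xi\|^2\le M^{-p}/32$.*

*Then, under Assumption 4, every efficient estimator $f$ satisfies*
$$\inf_w\Pr\nolimits_{P_w}\big(\operatorname{Err}(f)<\theta M^{-p/2}/8\big)\to0 .$$

*Proof.* We build a test for LWE. Run the estimator on $T$ simulated days. Let $F(X,V,\sigma)$ be its CoVaR forecast, divided by $\theta$ and clipped to $[-1,1]$. Simulate two new days, let $X'$ be the lead matrix of the second, and form
$$\Theta=\hat\zeta\,\big[F(X,V,\sigma)-F(X',V,\sigma)\big],$$
where all other variables come from the first day. Report "LWE" if the average of $NL^2M^{2p}$ independent copies of $\Theta$ exceeds $M^{-p}/10$. This takes polynomial time. Since $|\Theta|\le4L$, the average is within $M^{-p}/20$ of its conditional mean with probability $1-o(1)$.

On uniform input, $X$ and $X'$ are i.i.d. and independent of $(\hat\zeta,V,\sigma)$. The mean is zero, and the test reports "LWE" with probability $o(1)$.

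On LWE input with good $w$, suppose $\operatorname{Err}(f)<\theta M^{-p/2}/8$. Lemma C.1 gives $\|F-\xi\|\le v/4$, and (b) gives $\|\zeta-\xi\|\le v/4$. Let $\bar F$ and $\bar\xi$ be $F$ and $\xi$ minus their conditional means given $(V,\sigma)$. Then $\|\bar\xi\|=v$ and $\|\bar F-\bar\xi\|\le v/4$. Therefore
$$\mathbb E\Theta=\mathbb E[\bar F\bar\xi]+\mathbb E[\bar F(\zeta-\xi)]\ge\tfrac34v^2-\tfrac5{16}v^2>\tfrac15M^{-p}.$$
By (a), the advantage of the test is at least the infimum in the lemma, minus $o(1)$. Assumption 4 forces that infimum to zero. ∎

## Appendix D: Proof of Theorem 3

### D.1 Part (i)

Let $P_w$ have $Y=f_w^*+\nu$, with $\nu\sim\varphi$ independent of everything else. Then $P_w\in\mathcal P(0)$.

The simulator sets $\hat\omega=0$ and tosses a fair coin each day.

- On heads, it uses $G=M\cdot I$ and sets $\hat\zeta=2\sigma_{\rm lead}\,1\{\mathcal C\ne M\mathbb Z^k\}$.
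- On tails, it uses the random basis (7) and sets $\hat\zeta=2\sum_{u\in\mathcal C\cap\mathcal U}\sigma(u)$.

By Lemma C.3, $|\hat\zeta|\le2L$. On LWE input, heads contributes $\sigma_{\rm lead}1\{\gamma\notin\mathcal U\}$ to $\zeta$. Tails contributes $\sigma(\gamma)$ when $\gamma\in\mathcal U$, plus the average effect of the other list members. Thus
$$\zeta=\xi+\sum_{u\in\mathcal U}K(\gamma,u)\sigma(u).$$
By orthonormality, Lemma C.3 and (5),
$$\|\zeta-\xi\|^2\le|\mathcal U|\Big(\frac L{H^kM^p}\Big)^2\le\frac{L^4}{n^sM^{2p}}. \tag{9}$$
Since $n^s\ge L^{10}$, condition (b) of Lemma C.4 holds.

By (8), the chi-square divergence of $\varphi_{\zeta,0}$ from $\varphi_{\xi,0}$ is
$$(\zeta-\xi)^2\int\frac{\psi^2}{\varphi_{\xi,0}}\le2\theta^2(\zeta-\xi)^2 .$$
By (9) and the choice of $M$, the Kullback–Leibler divergence over $T$ days is at most $2\theta^2L^4=2L^{-2}$. Pinsker's inequality and the negligible shift from $\theta\xi$ to $f_w^*$ give condition (a).

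Finally, (5) gives
$$\theta M^{-p/2}/8\ge L^{-4}\min\{1,n^s/T\}^{1/4},$$
and $L^4=\ell^{28sp}$. Lemma C.4 proves part (i). ∎

### D.2 Part (ii)

Here $M=1$, so $\gamma\in\mathcal U$ always. The matrix $K$ is indexed by $\mathcal U\times\mathcal U$. It has polynomial size and does not depend on $w$, so it can be built into the circuit. Let $\mathbf s=(\sigma(u))_{u\in\mathcal U}$ and $D=\operatorname{diag}(\mathbf s)$.

**Step 1: Cancellation among false list members.** Lemma C.3 and (5) give
$$K(\gamma,u)\le L/H^k,\qquad\sum_uK(\gamma,u)^2\le L^3/n^s .$$
The entries of $K\mathbf s$ and $KDK$ are polynomials of degree $s$ in the tones. Their $L^2$ norms are at most $L^{3/2}n^{-s/2}$ and $L^{5/2}H^{-k}n^{-s/2}$, respectively.

For any such polynomial $S$, hypercontractivity gives $(\mathbb E|S|^\ell)^{1/\ell}\le\ell^{s/2}\|S\|$ (O'Donnell, 2014, Theorem 9.21). Hence $\Pr(|S|>\ell^s\|S\|)\le\ell^{-s\ell/2}$. By a union bound and $|\mathcal U|\le LH^k$, except with negligible probability,
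$$\|K\mathbf s\|_\infty\le\ell^sL^{3/2}n^{-s/2},\qquad\|KDK\|_\infty\le\ell^sL^{7/2}n^{-s/2}\le\tfrac12. \tag{10}$$
Call the tones *regular* if (10) holds.

**Step 2: An exact correction.** For regular tones, define
$$g=(I-DKDK)^{-1}\mathbf s,\qquad g'=-DKg .$$
Then $\|g\|_\infty\le2$. The identity $Kg=K\mathbf s+(KDK)DKg$ and (10) give
$$\|g'\|_\infty=\|Kg\|_\infty\le2\|K\mathbf s\|_\infty\le\tfrac12L^2n^{-s/2}.$$
Since $D^2=I$, we also have
$$(I+K)g+D(I+K)g'=g-DKDKg=\mathbf s. \tag{11}$$

The simulator uses the random basis (7) and sets
$$\hat\zeta=\sum_{u\in\mathcal C\cap\mathcal U}g(u),\qquad\hat\omega=\sum_{u\in\mathcal C\cap\mathcal U}g'(u).$$
For irregular tones it sets both to zero. Thus
$$|\hat\zeta|\le2L,\qquad|\hat\omega|\le\tfrac12L^3n^{-s/2}\le\tfrac12L^{-2}.$$
For regular tones, $\zeta$ and $\omega$ are the $\gamma$-th entries of $(I+K)g$ and $(I+K)g'$. So (11) says that $\zeta=\xi-\xi\omega$. Condition (b) of Lemma C.4 follows.

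**Step 3: The simulated law is a quantile model.** For regular tones, the conditional distribution function of the simulated $Y$ is
$$\Phi(y-\theta\xi)+\omega\,\Psi(y)\big(\kappa(y)-\xi\big). \tag{12}$$
At $y=\theta\xi$ we have $\kappa(y)=\xi$. So (12) equals $\tau$ there, exactly.

Define $P_w$ by $Y=f_w^*+\nu$. For regular tones, let $\nu$ have the conditional law of the simulated $Y-\theta\xi$. For irregular tones, let $\nu$ have density $\varphi$. A simulated day is then within negligible total variation of $P_w$, which gives condition (a).

By (8), the density of $\nu$ is within a factor $1\pm5|\omega|$ of $\varphi$. So Assumption 1 holds. By (8) and (12), the conditional mean of $\nu$ differs from the mean of $\varphi$ by at most
$$2|\omega|\int|\Psi|=2\theta|\omega|\le n^{-s/2}.$$
Hence $P_w\in\mathcal P(n^{-s/2})$. Lemma C.4 gives, for every efficient $f$,
$$\inf_w\Pr\nolimits_{P_w}\big(\operatorname{Err}(f)<\theta/8\big)\to0. \tag{13}$$

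**Step 4: General $\eta$.** The claim is trivial when $\eta=0$. Otherwise let $\varepsilon=\min\{1,n^{s/2}\eta\}$. Let $P_w^\varepsilon$ follow $P_w$ with probability $\varepsilon$. With the remaining probability, it sets $X=0$ and $Y=f_w^*+\nu$ with $\nu\sim\varphi$. The matrix $Z$ reveals which case occurred, so $P_w^\varepsilon\in\mathcal P(\varepsilon n^{-s/2})\subseteq\mathcal P(\eta)$.

By Lemma C.1, days with $X=0$ can be generated without knowing $w$. Replacing each day independently with probability $1-\varepsilon$ therefore turns a sample from $P_w$ into one from $P_w^\varepsilon$. The error of any forecast under $P_w^\varepsilon$ is at least $\sqrt\varepsilon$ times its error under $P_w$.

Apply (13) to the estimator that first makes this replacement and then runs $f$. Since
$$\sqrt\varepsilon\,\theta/8\ge L^{-4}\min\{1,n^s\eta^2\}^{1/4},$$
part (ii) follows. ∎

## Appendix E: Proofs of the Corollaries

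*Proof of Corollary 1.* For large $n$ we have $\ell\le(\log n)^5$. Take
$$p=\Big\lfloor\frac{\delta\log n}{28s\log\ell}\Big\rfloor .$$
Then $p\ge1$, $\ell^{28sp}\le n^\delta$, $\ell^{70p}\le n$ and $n^{1/p}\le\ell^{56s/\delta}$. The conditions of Theorem 3 therefore hold with $c_1=10+280s(C+2)/\delta$.

We have $\mathcal P(0)\subseteq\mathcal P(\eta)$. The larger of the two thresholds in Theorem 3 is at least $2^{-1/4}n^{-\delta}R(n,T,\eta)$. This proves the lower bound. The upper bounds are Theorems 1 and 2. ∎

*Proof of Corollary 2.* For large $T$ we have $N=T$. Apply Theorem 3(ii) with $s=p=1$ and $\eta=n^{-1/2}$, noting that $B=\ell^2n^2$. The upper bounds follow from Theorems 1 and 2, because $n$, $d$ and $B$ are bounded by powers of $\log T$. ∎
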